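# A SHORT CONVERGENCE PROOF FOR INCREMENTAL AND BROADCAST FIXED POINT OPTIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Iiduka's incremental and broadcast algorithms for minimizing a sum of convex functions with Lipschitz continuous gradients over the common fixed points of firmly nonexpansive mappings in a Hilbert space. Iiduka proved that both converge weakly to the solution when the functions are strictly convex, the step sizes diminish slowly, and the iterates are bounded. We give one short proof for both algorithms. It shows that the users' points, taken together, approximately solve a single monotone equation in a product space. Feasibility and optimality of their weak cluster points then follow from the same inequality, with no estimate of individual fixed point residuals or of the disagreement between users. The proof also permits weaker conditions on the mappings and step sizes.

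**Key words.** broadcast algorithm, distributed optimization, incremental gradient method, monotone operator, nonexpansive mapping, product space

**AMS subject classifications.** 47H09, 65K05, 90C25

## 1. Introduction

This paper concerns two distributed algorithms for the problem

$$
\text{minimize } f(x):=\sum_{i\in I}f^{(i)}(x)\quad\text{subject to } x\in X:=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big) \tag{1.1}
$$

in a real Hilbert space $H$. Here $I:=\{1,\dots,K\}$, and only user $i$ knows the smooth convex function $f^{(i)}$ and the nonexpansive mapping $T^{(i)}$.

Iiduka [9] proposed an *incremental* algorithm, in which a point is passed around a ring of users, and a *broadcast* algorithm, in which the users' outputs are averaged. Both combine a conjugate gradient direction with Halpern's iteration [8]. The main theorems of [9] assert weak convergence to the solution of Problem (1.1). They assume firmly nonexpansive mappings, strictly convex functions with Lipschitz continuous gradients, slowly diminishing step sizes, and bounded iterates.

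The proof in [9] has five stages and is carried out once for each algorithm. With $x_n$ the iterate and $\lambda_n$ the gradient step size, the stages are as follows.

- (I) Comparing consecutive rounds gives $\|x_{n+1}-x_n\|=o(\lambda_n)$.
- (II) A recursion for squared distances shows that each user's displacement tends to zero.
- (III) These limits give agreement between the users and $\|x_n-T^{(i)}(x_n)\|\to0$.
- (IV) Opial's condition shows that weak cluster points are feasible.
- (V) A second recursion for squared distances shows that they are optimal.

Later analyses of proximal and inertial variants [7, 11] follow the same plan. A different argument is used in [10] for related methods without the Halpern step. It yields convergence of the whole sequence under strong convexity, or under strict convexity in finite dimensions, and otherwise of a subsequence (see [10, Theorem 3.2]).

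Our goal is to remove stages (II)–(V). We encode the communication rule in a linear operator $W$ on $H^K$ and consider

$$
A:=\mathrm{Id}-W\circ\big(T^{(1)}\times\dots\times T^{(K)}\big),
$$

whose zeros are the points $(p,\dots,p)$ with $p\in X$. Stage (I) says that, along the iterates, $A$ equals $-\lambda_n$ times the vector of the users' gradients, up to $o(\lambda_n)$. We then use the nonexpansivity of $\mathrm{Id}-A$ twice. Testing it against a weak cluster point gives feasibility, and testing it against a feasible point gives optimality. The two algorithms differ only in the choice of $W$.

The limits in stage (III) are not hidden in this argument. Example 4.3 shows that they can be false under our weaker hypotheses.

The ingredients have the following sources. The proof of stage (I) condenses that of [9, Lemmas 3.1 and 3.2(i)], and we give it in full. The product space with the averaging operator goes back to Pierra [13], and the cyclic shift is an established tool for studying compositions (see [3]). Dividing a residual by a vanishing parameter and using monotonicity is standard for hierarchical fixed point problems with one constraint mapping [6, 12]. The feasibility step is the usual Hilbert space proof of Browder's demiclosedness principle [5]. Our contribution is the reduction of both distributed algorithms to this one-mapping argument (Lemma 3.2), which we have not seen elsewhere.

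Section 2 lists the assumptions and two standard propositions. Section 3 states and proves the convergence theorem and deduces the theorems of [9]. Section 4 gives examples, which the proof does not use, and Section 5 concludes.

## 2. Assumptions, Problem Formulation, and Mathematical Preliminaries

We write $\rightharpoonup$ for weak convergence. A *weak cluster point* is the weak limit of a subsequence. For $c_n>0$, the symbol $o(c_n)$ denotes a scalar or vector whose norm, divided by $c_n$, tends to $0$.

**Assumption 2.1.**

(A1) *Each $T^{(i)}\colon H\to H$ is nonexpansive, the set $X$ in (1.1) is nonempty, and*

$$
\|T^{(i)}(x)-p\|<\|x-p\|\qquad\big(p\in X,\ x\notin\mathrm{Fix}(T^{(i)})\big). \tag{2.1}
$$

(A2) *Each $f^{(i)}\colon H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f^{(i)}$ is $(1/L)$-Lipschitz continuous, where $L>0$.*

Condition (2.1) is the attracting property of [2]. A firmly nonexpansive $T$ has this property, since $\|T(x)-p\|^2+\|x-T(x)\|^2\le\|x-p\|^2$ for $p\in\mathrm{Fix}(T)$.

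**Problem 2.1.** *Under Assumption 2.1, find a minimizer of $f$ over $X$.*

We need two standard facts, both of which are also used in [9].

**Proposition 2.1.** *Under* (A2), *$\mathrm{Id}-\lambda\nabla f^{(i)}$ is nonexpansive for $\lambda\in[0,2L]$.*

*Proof.* Put $e:=\nabla f^{(i)}(x)-\nabla f^{(i)}(y)$. The Baillon–Haddad theorem [1] states that (A2) implies $\langle e,x-y\rangle\ge L\|e\|^2$. Hence $\|x-y-\lambda e\|^2\le\|x-y\|^2-\lambda(2L-\lambda)\|e\|^2$. □

**Proposition 2.2** (see [4, Lemma 1.2]). *Let $a_n\ge0$ and $\gamma_n\in(0,1]$ with $\sum_n\gamma_n=\infty$. If $a_n\le(1-\gamma_n)a_{n-1}+o(\gamma_n)$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, we have $a_n-\varepsilon\le(1-\gamma_n)(a_{n-1}-\varepsilon)$ for all $n$ beyond some $m$. Thus $a_n-\varepsilon\le a_m\prod_{k=m+1}^n(1-\gamma_k)\to0$. □

## 3. Incremental and Broadcast Fixed Point Optimization Algorithms

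The two algorithms of [9] perform the same local computation, so we state them together.

**Algorithm 3.1.**

*Step 0.* Choose $x_0\in H$ and $u^{(i)},d_{-1}^{(i)}\in H$ $(i\in I)$, and set $n:=0$.

*Step 1.* User $i$ receives an input $v_n^{(i)}$ and computes an output $w_n^{(i)}$ by

$$
\begin{cases}
d_n^{(i)}:=-\nabla f^{(i)}(v_n^{(i)})+\beta_nd_{n-1}^{(i)},\\
z_n^{(i)}:=v_n^{(i)}+\lambda_nd_n^{(i)},\\
y_n^{(i)}:=T^{(i)}(z_n^{(i)}),\\
w_n^{(i)}:=\alpha_nu^{(i)}+(1-\alpha_n)y_n^{(i)}.
\end{cases}
$$

The inputs and the next iterate are given by one of two rules, fixed throughout the run:

$$
\begin{aligned}
&\text{incremental:}&&v_n^{(1)}:=x_n,\quad v_n^{(i)}:=w_n^{(i-1)}\ (i\ge2),&&x_{n+1}:=w_n^{(K)};\\
&\text{broadcast:}&&v_n^{(i)}:=x_n\ (i\in I),&&x_{n+1}:=\tfrac1K\textstyle\sum_{i\in I}w_n^{(i)}.
\end{aligned}
$$

*Step 2.* Increase $n$ by one and return to Step 1.

**Assumption 3.1.** *The step sizes $\lambda_n>0$, $\alpha_n\in(0,1]$, and $\beta_n\ge0$ satisfy*

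(S1) $\lambda_n\to0$, $\ \alpha_n=o(\lambda_n)$, $\ \beta_n=o(\alpha_n)$;

(S2) $\sum_n\alpha_n=\infty$;

(S3) $|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|=o(\alpha_n\lambda_n)$.

We keep the boundedness hypothesis of [9].

**Assumption 3.2.** *For each $i\in I$, $(y_n^{(i)})$ is bounded.*

**Theorem 3.1.** *Let Assumptions 2.1, 3.1, and 3.2 hold. Under either rule, the sequences $(x_n)$ and $(v_n^{(i)})$ $(i\in I)$ are bounded, and all their weak cluster points solve Problem 2.1. If the solution is unique, in particular if $f$ is strictly convex, these sequences converge weakly to it.*

Subsection 3.2 checks that this statement contains Theorems 3.1, 3.2, and 4.1 of [9].

### 3.1. Proof of Theorem 3.1

The assumptions of the theorem are in force throughout this subsection. We begin with stage (I).

**Lemma 3.1.** *All sequences generated by Algorithm 3.1 are bounded, as are the gradients $\nabla f^{(i)}(v_n^{(i)})$, and $\|x_{n+1}-x_n\|=o(\lambda_n)$.*

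*Proof.* Assumption 3.2 bounds $w_n^{(i)}$, hence also $x_n$ and $v_n^{(i)}$. By (A2), $\|\nabla f^{(i)}(v_n^{(i)})\|\le M$ for some $M$. Once $\beta_n\le1/2$, we have $\|d_n^{(i)}\|\le\max\{2M,\|d_{n-1}^{(i)}\|\}$. So $d_n^{(i)}$ and $z_n^{(i)}$ are bounded too.

Fix $i$, put $G_n:=\mathrm{Id}-\lambda_n\nabla f^{(i)}$, and omit the superscript on the vectors. Step 1 gives

$$
\begin{aligned}
z_n&=G_n(v_n)+\lambda_n\beta_nd_{n-1},\\
z_{n-1}&=G_n(v_{n-1})+(\lambda_n-\lambda_{n-1})\nabla f^{(i)}(v_{n-1})+\lambda_{n-1}\beta_{n-1}d_{n-2},\\
w_n-w_{n-1}&=(1-\alpha_n)\big(T^{(i)}(z_n)-T^{(i)}(z_{n-1})\big)+(\alpha_n-\alpha_{n-1})(u-y_{n-1}).
\end{aligned}
$$

By (S3), $\lambda_{n-1}/\lambda_n\to1$ and $\alpha_{n-1}/\alpha_n\to1$. So (S1) and (S3) show that, on each right-hand side, every term after the first is $o(\alpha_n\lambda_n)$. The mapping $T^{(i)}$ is nonexpansive, and so is $G_n$ for large $n$ by Proposition 2.1. Therefore

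$$
\|w_n^{(i)}-w_{n-1}^{(i)}\|\le(1-\alpha_n)\|v_n^{(i)}-v_{n-1}^{(i)}\|+o(\alpha_n\lambda_n)\qquad(i\in I).
$$

Chaining these $K$ inequalities (incremental rule) or averaging them (broadcast rule) gives

$$
\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+o(\alpha_n\lambda_n).
$$

By (S3), $\lambda_{n-1}/\lambda_n\le1+\alpha_n/2$ for large $n$. Hence $a_n:=\|x_{n+1}-x_n\|/\lambda_n$ satisfies $a_n\le(1-\alpha_n/2)a_{n-1}+o(\alpha_n)$. Proposition 2.2 and (S2) give $a_n\to0$. □

We now work in the Hilbert space $H^K$, with $\|\mathbf q\|^2=\sum_i\|q^{(i)}\|^2$. Bold letters denote $K$-tuples, for example $\mathbf v_n=(v_n^{(i)})_{i\in I}$. Define

$$
F(\mathbf q):=\sum_{i\in I}f^{(i)}(q^{(i)}),\qquad \mathbf T(\mathbf q):=\big(T^{(i)}(q^{(i)})\big)_{i\in I},\qquad A:=\mathrm{Id}-W\mathbf T.
$$

Under the incremental rule, $W\mathbf q:=(q^{(K)},q^{(1)},\dots,q^{(K-1)})$. Under the broadcast rule, $W$ replaces every component by the mean of the components. In both cases $W$ is linear and nonexpansive, and its fixed points are the tuples with equal components.

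**Lemma 3.2.**

(i) *The zeros of $A$ are exactly the points $(p,\dots,p)$ with $p\in X$.*

(ii) $A(\mathbf z_n)=-\lambda_n\nabla F(\mathbf v_n)+o(\lambda_n)$.

*Proof.* (i) Any $\mathbf p=(p,\dots,p)$ with $p\in X$ is fixed by $\mathbf T$ and $W$, so it is a zero. Conversely, let $\mathbf q=W\mathbf T(\mathbf q)$ and take one such $\mathbf p$. If $\mathbf T(\mathbf q)\ne\mathbf q$, then (A1) gives the contradiction

$$
\|\mathbf q-\mathbf p\|\le\|\mathbf T(\mathbf q)-\mathbf p\|<\|\mathbf q-\mathbf p\|.
$$

Hence $\mathbf T(\mathbf q)=\mathbf q=W\mathbf q$, so the components of $\mathbf q$ are equal and lie in $X$.

(ii) Under either rule, each component of $\mathbf v_n-W\mathbf w_n$ is $0$ or $x_n-x_{n+1}$. Step 1 gives

$$
A(\mathbf z_n)=\mathbf z_n-W\mathbf y_n=-\lambda_n\nabla F(\mathbf v_n)+\lambda_n\beta_n\mathbf d_{n-1}+(\mathbf v_n-W\mathbf w_n)+\alpha_nW(\mathbf u-\mathbf y_n).
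$$

The last three terms are $o(\lambda_n)$ by Lemma 3.1 and (S1). □

*Proof of Theorem 3.1.* Since $\mathrm{Id}-A=W\mathbf T$ is nonexpansive, $\|(\mathbf z_n-\mathbf q)-(A(\mathbf z_n)-A(\mathbf q))\|^2\le\|\mathbf z_n-\mathbf q\|^2$. Expanding the square gives

$$
\|A(\mathbf z_n)-A(\mathbf q)\|^2\le2\langle A(\mathbf z_n)-A(\mathbf q),\mathbf z_n-\mathbf q\rangle\qquad(\mathbf q\in H^K). \tag{3.1}
$$

By the two lemmas, $A(\mathbf z_n)\to0$ and $\mathbf z_n-\mathbf v_n=\lambda_n\mathbf d_n\to0$ in norm. Suppose that $\mathbf v_{n_k}\rightharpoonup\mathbf x^*$. Then $\mathbf z_{n_k}\rightharpoonup\mathbf x^*$ as well.

*Feasibility.* Take $\mathbf q=\mathbf x^*$ in (3.1). Along $(n_k)$, the left side tends to $\|A(\mathbf x^*)\|^2$ and the right side tends to $0$. By Lemma 3.2(i), $\mathbf x^*=(x^*,\dots,x^*)$ with $x^*\in X$.

*Optimality.* Take $\mathbf q=\mathbf p=(p,\dots,p)$ in (3.1), where $p\in X$. This gives $\langle A(\mathbf z_n),\mathbf z_n-\mathbf p\rangle\ge0$. Dividing by $\lambda_n$ and using Lemma 3.2(ii), we get $\langle\nabla F(\mathbf v_n),\mathbf v_n-\mathbf p\rangle\le o(1)$. The convexity of $F$ now yields

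$$
f(x^*)+\langle\nabla F(\mathbf x^*),\mathbf v_n-\mathbf x^*\rangle\le F(\mathbf v_n)\le f(p)+\langle\nabla F(\mathbf v_n),\mathbf v_n-\mathbf p\rangle\le f(p)+o(1).
$$

Passing to the limit along $(n_k)$ gives $f(x^*)\le f(p)$. Thus $x^*$ solves Problem 2.1.

Since $(\mathbf v_n)$ is bounded, every weak cluster point of $(v_n^{(i)})$ is a component of a weak cluster point of $(\mathbf v_n)$, and hence is a solution. This includes the sequence $x_n=v_n^{(1)}$. Finally, a bounded sequence in $H$ with only one weak cluster point converges weakly to it. □

### 3.2. Analysis under the original assumptions

The conditions below carry the labels they have in [9]. The other hypotheses made there, such as (C5) and the existence of a solution, need not be assumed.

**Corollary 3.1** ([9, Theorems 3.1, 3.2, and 4.1]). *Let the $T^{(i)}$ be firmly nonexpansive with $X\neq\emptyset$. Let the $f^{(i)}$ be strictly convex and Fréchet differentiable with Lipschitz continuous gradients, and let Assumption 3.2 hold. Suppose that the positive sequences $(\lambda_n)$, $(\alpha_n)$, $(\beta_n)$ decrease to $0$, that $\alpha_n\le1$, and that*

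$$
\text{(C1) }\sum_n\alpha_n=\infty,\qquad
\text{(C2) }\frac1{\alpha_{n+1}}\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|\to0,\qquad
\text{(C3) }\frac1{\lambda_{n+1}}\Big|1-\frac{\alpha_n}{\alpha_{n+1}}\Big|\to0,
$$

$$
\text{(C4) }\frac{\alpha_n}{\lambda_n}\to0,\qquad
\text{(C6) }\frac{\beta_n}{\alpha_{n+1}}\to0.
$$

*Then Problem 2.1 has a unique solution $x^\star$. Under the incremental rule, with the users in any fixed order, $w_n^{(i)}\rightharpoonup x^\star$ for all $i\in I$. Under the broadcast rule, $x_n\rightharpoonup x^\star$.*

*Proof.* Assumption 2.1 holds, with $1/L$ a common Lipschitz constant, and $f$ is strictly convex. Condition (S1) follows from (C4), (C6), and $\alpha_{n+1}\le\alpha_n$, and (S2) is (C1). Conditions (C2) and (C3) read

$$
|\lambda_n-\lambda_{n-1}|=o(\alpha_n\lambda_n\lambda_{n-1}),\qquad|\alpha_n-\alpha_{n-1}|=o(\alpha_n\lambda_n),
$$

so (S3) holds. Apply Theorem 3.1, relabeling the users if necessary. Under the incremental rule, $w_n^{(i)}=v_n^{(i+1)}$ for $i<K$ and $w_n^{(K)}=x_{n+1}$. □

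The three algorithms of [9] are obtained as follows.

- Algorithm 3.1 of [9] is the incremental rule with $u^{(i)}=x^{(i)}$ and $d_{-1}^{(i)}=-\nabla f^{(i)}(u^{(i)})$. Its iterate $x_n^{(i)}$ is our $w_n^{(i)}$.
- Algorithm 3.2 of [9] is the same, with an order of the users that is drawn once and then kept.
- Algorithm 4.1 of [9] is the broadcast rule with $u^{(i)}=x_0^{(i)}$, $x_0=\frac1K\sum_iu^{(i)}$, and $d_{-1}^{(i)}=0$.

## 4. Examples

**Example 4.1 (step sizes).** Let $\lambda_n=\lambda_0(n+1)^{-a}$, $\alpha_n=(n+1)^{-b}$, and $\beta_n=(n+2)^{-c}$. Then

$$
\frac{|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|}{\alpha_n\lambda_n}=O(n^{b-1}+n^{a-1}).
$$

So Assumption 3.1 holds whenever $0<a<b<1$ and $c>b$. Condition (C2) would also require $a+b<1$.

**Example 4.2 (enforcing boundedness).** It is suggested in [9] to replace $T^{(i)}$ by $P_{B^{(i)}}T^{(i)}$, where $P_{B^{(i)}}$ is the projection onto a bounded closed convex set $B^{(i)}$. This composition need not be firmly nonexpansive, but Theorem 3.1 applies to it directly.

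Suppose that Assumption 2.1 holds and that $\bigcap_iB^{(i)}$ contains a solution of Problem 2.1. For $p\in X\cap\bigcap_iB^{(i)}$,

$$
\|P_{B^{(i)}}T^{(i)}(x)-p\|\le\|T^{(i)}(x)-p\|\le\|x-p\|,
$$

and equality throughout forces $x=T^{(i)}(x)\in B^{(i)}$. Thus the new mappings satisfy (A1), with common fixed point set $X\cap\bigcap_iB^{(i)}$. Minimizers of $f$ over this set solve the original problem, and Assumption 3.2 holds automatically.

**Example 4.3 (norm limits can fail).** We show that the convergence in Theorem 3.1 need not be strong, and that the limits in stage (III) need not hold under (A1).

Take $H=\ell^2$, $K=2$, and the incremental rule. Set $x_0=u^{(1)}=u^{(2)}=0$, $\lambda_n=(n+1)^{-1/4}$, $\alpha_n=(n+1)^{-1/2}$, and $\beta_n=0$. Fix $s\in\{1,-1\}$. For numbers $b_k\in(0,2^{-k}]$ and $t_k\in(0,1)$ chosen below, let

$$
f^{(1)}(x):=\frac12\sum_{k\ge1}b_k(x(k)-1)^2,\qquad f^{(2)}:=0,\qquad T^{(1)}(x)=T^{(2)}(x):=\big(s\,t_k\,x(k)\big)_{k\ge1}.
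$$

Assumptions 2.1 and 3.1 hold, $f$ is strictly convex, and $X=\{0\}$. With $(b,t)=(b_k,t_k)$, the coordinate $\xi_n=x_n(k)$ obeys

$$
\xi_0=0,\qquad\xi_{n+1}=t^2(1-\alpha_n)^2\big(\xi_n+b\lambda_n(1-\xi_n)\big).
$$

For any $b,t\in(0,1]$, this recursion gives $0\le\xi_n\le\min\{1,nb\}$. Proposition 2.2 determines the limit.

- If $t<1$, then $\xi_{n+1}\le t^2\xi_n+\lambda_n$, so $\xi_n\to0$.
- If $t=1$, then $1-\xi_{n+1}\le(1-b\lambda_n)(1-\xi_n)+2\alpha_n$, so $\xi_n\to1$.

Put $N_0:=1$. Given $N_{k-1}$, set $b_k:=2^{-k}/N_{k-1}$. Each $\xi_n$ is continuous in $t$, so there are $t_k\in(0,1)$ and $m_k>N_{k-1}$ with $x_{m_k}(k)>1/2$. Then choose $N_k>m_k$ such that $x_n(k)\le2^{-k}$ for all $n\ge N_k$.

Now $x_n(k)\le2^{-k}$ unless $N_{k-1}<n<N_k$, and these intervals are disjoint. Hence $\|x_n\|^2\le4/3$. Also $\|y_n^{(i)}\|\le\|z_n^{(1)}\|\le\|x_n\|+1$, so Assumption 3.2 holds. Theorem 3.1 gives $x_n\rightharpoonup0$, although $\|x_{m_k}\|>1/2$ for all $k$.

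For $s=1$ the mappings are firmly nonexpansive, so strong convergence can fail even in that class. For $s=-1$ they satisfy (A1) but are not firmly nonexpansive. In that case $x_n$ has nonnegative coordinates, while $T^{(i)}(x_n)$ and $w_n^{(1)}$ have nonpositive ones. Therefore

$$
\|x_{m_k}-T^{(i)}(x_{m_k})\|>\tfrac12\qquad\text{and}\qquad\|x_{m_k}-w_{m_k}^{(1)}\|>\tfrac12 .
$$

Neither the fixed point residuals nor the disagreement between the users tends to zero in norm.

## 5. Conclusion and Future Work

We proved the weak convergence theorems of [9], under their boundedness hypothesis, by one argument for both algorithms. It consists of an estimate for consecutive iterates, an identity in the product space, and two uses of inequality (3.1). Firm nonexpansivity enters only through its consequence (2.1), which serves to identify the zeros of $A$.

Lemma 3.1 compares consecutive rounds user by user, so it needs a fixed order of the users. The question raised in [9] of orders that change from round to round is not answered here.
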